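# Scheduled Step Sizes Let Deterministic Rounding Beat Stochastic Rounding on Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-precision training stores an embedding as $m$-bit integers with a shared step size and rounds after every update. For a fixed step size, existing analysis favors stochastic rounding (SR) over deterministic rounding (DR). We show that this order can reverse when the step size varies. We construct data-independent schedules of step sizes and learning rates, which include many steps with zero learning rate and need no extra data-dependent memory.

Assume bounded stochastic gradients and a fixed dimension $d$. On convex losses, DR attains error $O(T^{-1/2}+2^{-m})$ from $T$ samples, as SR does. On smooth strongly convex losses, its final iterate attains error $O(m^24^{-m})$ in $2^{O(m)}$ steps, and $O(4^{-m})$ with longer training. For $d\ge2$, the floors $2^{-m}$ and $4^{-m}$ are optimal for the format. In contrast, on a quadratic of unit curvature, the final iterate of SR has error $\Omega(2^{-m})$ under every schedule with learning rates at most one. For $d\ge3$, the error remains $\Omega(2^{-md/(d-1)})$ however the step size is learned. The separation is asymptotic in $m$.

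## 1 Introduction

Click-through rate models spend most of their memory on embedding tables. Low-precision training (LPT) reduces this cost by keeping only quantized embeddings, with no full-precision copy. Each update must then be rounded, and the rounding function limits the final accuracy.

S. Li et al. (2023) study two choices in LPT: the rounding function and the step size, that is, the quantization resolution. With a fixed step size, the convergence bound for SR has a floor of order $2^{-m}$ (H. Li et al. 2017). Their bound for DR has a floor that does not vanish as $m$ grows, and they conclude that SR suits LPT better. They then propose adaptive low-precision training (ALPT), which learns the step size.

Their theory does not cover the interaction of these two choices, but their experiments suggest that it matters. On Avazu, learning the step size raises the AUC of DR from 0.7654 to 0.7928, about the level of SR with a fixed step size.

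In this paper, we determine how far a varying step size can lower the floor of DR. We keep the LPT update unchanged and choose only its two scalar parameters. Our contributions are as follows:

(1) We show that changes of the step size, followed by DR, can implement any odd nondecreasing map on a constant fraction of the integer range. This gives a schedule under which DR matches the SR bound on convex losses with bounded gradients, when time is counted in samples.

(2) When the loss is also smooth and strongly convex, we give a schedule under which DR reaches error $O(4^{-m})$ in fixed dimension. This is the worst-case order of the error of quantizing the exact minimizer.

(3) We prove that the stored iterate of SR cannot do the same when $d\ge3$ and the learning rates are data-independent and at most the inverse smoothness constant. This holds for every rule that learns the step size, including the SGD form of ALPT.

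## 2 Preliminaries

Section 2.1 recalls quantization, Section 2.2 defines the training process, and Section 2.3 states the assumptions.

### 2.1 Quantization

Let $q=2^{m-1}-1$. An embedding is stored as $w=\Delta z$, where $\Delta>0$ and $z\in\{-q-1,\dots,q\}^d$. The function $\operatorname{clip}$ truncates each coordinate to $[-q-1,q]$. DR uses the nearest integer, $R_D(y)=\lfloor y+1/2\rfloor$. SR uses $R_S(y)$, which is one of the two integers adjacent to $y$, chosen with mean $y$.

We write $a_+=\max(a,0)$, $a_-=\max(-a,0)$ and $\operatorname{sgn}0=0$. An unmarked norm is Euclidean.

### 2.2 Low-precision training

Starting from $z^0=0$, LPT draws i.i.d. losses $f^t$ and updates $w^t=\Delta_tz^t$ by

$$z^{t+1}=R\Big(\operatorname{clip}\frac{w^t-\eta_t g^t}{\Delta_{t+1}}\Big),\qquad g^t=\nabla f^t(w^t).\tag{1}$$

With $\alpha=\Delta_t/\Delta_{t+1}$ and $\kappa=\eta_t/\Delta_{t+1}$, this is $z\leftarrow R(\operatorname{clip}(\alpha z-\kappa g))$. We describe each step by $\alpha>0$ and $\kappa\ge0$.

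A **schedule** is a sequence $(\eta_t,\Delta_t)$ chosen before training, possibly at random. It may depend on $m$, $d$ and the constants below, but not on the problem or the samples. Under a schedule, the $md$ bits of $z$ are the only state that depends on the data. A step with $\eta_t=0$ is **idle**: it re-quantizes the weights and uses no sample.

### 2.3 Assumptions

Let $K=[-1,1]^d$, $F=\mathbf Ef$ and $F^*=\min_KF$. We consider two classes of problems.

- **Convex.** $F$ is convex and differentiable on $\mathbb R^d$, $\mathbf E\nabla f=\nabla F$, and $\|\nabla f(w)\|_\infty\le G$ for every sample and every $w\in K$.
- **Smooth strongly convex.** In addition, $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz.

The **error** of a finite run is $\mathbf EF(w)-F^*$ at its final stored iterate $w$.

## 3 Methodology

We address two questions: (i) which rounding function has the lower floor when the step size may vary? (ii) how should the step size vary? Section 3.1 states the results, and Section 3.2 constructs the schedules.

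### 3.1 Rounding: which floor is lower?

#### Convergence analysis

**Theorem 1.** Let $m\ge6$, $T\ge1$ and $n=\min(\lceil\sqrt T\rceil,\lfloor q/18\rfloor)$. There is a random schedule under which DR has error at most

$$dG\Big(\frac{14n}{T}+\frac{18}{n}\Big)=O\big(dG(T^{-1/2}+2^{-m})\big)$$

on every convex problem. It uses at most $T$ samples and $O(n\log 2n)$ idle steps per sample.

This is the order of the SR bound of H. Li et al. (2017) on the same class. With smoothness and strong convexity, DR goes further.

**Theorem 2.** There is a constant $C=C(d,G,\mu,L)$ such that, for every $m$, there are finite random schedules with the following guarantees for DR on every smooth strongly convex problem:

(a) error at most $C\,4^{-m}$;

(b) error at most $Cm^24^{-m}$, using at most $C\,2^{O(m)}$ steps, idle steps included.

All these schedules have $\eta_t\le1/G$. Their randomness can be removed for the averaged iterate $\bar w^T=\frac1T\sum_{t=1}^Tw^t$, which is the quantity studied by S. Li et al.

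**Corollary 1.** For each schedule in Theorems 1 and 2, there is a non-random infinite schedule under which DR satisfies the same bound for $\limsup_{T\to\infty}\mathbf EF(\bar w^T)-F^*$, on every problem of the same class.

#### Lower bounds

**Theorem 3.** Let $f(w)=\frac12\|w-\xi\|^2$ with $\xi$ uniform on $[0,1]^d$, so that $\mu=L=1$ and $G=2$. Run (1) with SR. Suppose that the horizon and the learning rates $\eta_t\in[0,1]$ are chosen before training. There is an absolute constant $c>0$ such that, for all $m\ge m_0(d)$:

(a) if $\Delta_{t+1}$ is chosen before $f^t$ is drawn, the error is at least $c\,d^{-2}2^{-m}$;

(b) if $d\ge3$ and $\Delta_{t+1}$ depends arbitrarily on $F$, the past and $f^t$, the error is at least $c\,d^{-2}2^{-md/(d-1)}$.

Part (b) covers Algorithm 1 of S. Li et al., and it allows the step size to use clipping in any way.

**Proposition 1.** Let $d\ge2$, $G=2$ and $\mu=L=1$. On some convex problem, every storable $w$ has $F(w)-F^*\ge2^{-m}/10$. On some smooth strongly convex problem, every storable $w$ has $F(w)-F^*\ge4^{-m}/8$.

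Appendix A contains all proofs.

**Remark 1.** DR erases small changes, which is why it stagnates on a fixed grid. Our schedules depend on this property, since it lets one change of the step size move some integers while leaving the others exactly in place. SR preserves the mean of each unclipped weight, so re-quantization within the range can only add variance.

### 3.2 Scheduled low-precision training

Three operations, justified in Lemmas 1–3, act on all coordinates at once.

- A **remap** uses idle steps to apply a nondecreasing map to the magnitudes $|z_i|$. Idle steps can also restore $\Delta$ without changing $z$.
- A **probe** is a step with $\alpha$ uniform on $[3,4]$ and $\kappa=1/(4G)$. It attaches a symbol $s_i\in\{-1,0,1\}$ to each nonzero coordinate. The mean of $s_i$ is proportional to the descent direction, measured away from zero. A remap then acts on the pair $(|z_i|,s_i)$.
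- A **test** combines many probes to compare each partial derivative with a threshold.

The main obstacle is zero. Rescaling leaves it fixed, so probes cannot move a zero coordinate. A learning rate large enough to move it also disturbs the other coordinates.

#### Convex losses

We make the large steps rare and make entering zero equally rare. In the analysis, each edge between $0$ and $\pm1$ is given length $n+1$, and every coordinate then responds almost linearly to its gradient. Put

$$p=\frac1{8n+1},\quad c_j=\frac1{4j-1}+\frac1{4j+1},\quad b_1=\frac{1-c_1}{n+1},\quad b_j=1-c_j\ \ (j\ge2).$$

> **Algorithm 1: one round.** The input is $z\in\{-n,\dots,n\}^d$ with $\Delta=1/n$. Draw $\tau$ uniformly from $[0,1]$ and, independently, choose one case.
>
> 1. With probability $4np$: probe, and change magnitude $j$ to $j+1$ where $s_i=1$.
> 2. With probability $4np$: probe, and change magnitude $j$ to $j-1$ where $s_i=-1$ and $\tau\le b_j$.
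> 3. With probability $p$: take a step with $\alpha=2$ and $\kappa=1/(2G\bar\tau)$, where $\bar\tau=\max(\tau,1/n)$. Then remap $j\mapsto\lceil j/2\rceil$.
>
> Cap the magnitudes at $n$ and restore $\Delta=1/n$.

#### Smooth strongly convex losses

Here the low-order part of each integer serves as workspace. Given $W\ge4$, set

$$n=\Big\lfloor\frac q{18W}\Big\rfloor-1,\quad N=(n+1)W,\quad h=\frac1n,\quad \beta=2L\sqrt d\,h,\quad\gamma=\frac{18L^2d^2}{\mu}h .$$

We use $\Delta=1/N$. Write each nonzero magnitude as $|z_i|=j_iW+o_i$, with **cell** $j_i\in\{0,\dots,n\}$ and **offset** $o_i\in\{1,\dots,W\}$. Let $\sigma_i=\operatorname{sgn}z_i$ and $x_i=\sigma_ij_ih$, with $x_i=0$ when $z_i=0$. For nonzero $z_i$, both $|w_i|$ and $|x_i|$ lie in $[j_i/(n+1),(j_i+1)/(n+1)]$. Hence

$$\|\nabla F(w)-\nabla F(x)\|\le\beta/2.\tag{2}$$

Define the outward pull $P_i(y)=-\sigma_i\partial_iF(y)$. A test at level $\ell$ keeps all signs and cells, and writes "no" ($o_i=1$) or "yes" ($o_i=2$) into each nonzero coordinate. It is **correct** if it writes yes wherever $P_i(x)\ge\ell+\beta$ and no wherever $P_i(x)\le\ell-\beta$.

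The large step now destroys all magnitudes and keeps only the signs. This is enough, because the signs determine a convex subproblem that can be solved again.

> **Algorithm 2: one cycle.** Let $J=\lfloor2dG/(Lh^2)\rfloor+1$.
>
> 1. **Descend.** Repeat the following pair of sweeps $J$ times. Each sweep resets the offsets to 1.
>    - Test at level $2\beta$. Increase $j_i$ by one where the answer is yes and $j_i<n$.
>    - Test at level $-2\beta$. Decrease $j_i$ by one where the answer is no and $j_i>0$.
> 2. **Release.** Test at level $-2\gamma$. Set $z_i=0$ where the answer is no and $j_i=0$.
> 3. **Wake.** Take one step with $\alpha=1+G/\gamma$ and $\kappa=1/\gamma$.
> 4. **Reset.** Take $2m$ idle steps with $\alpha=2/3$, and restore $\Delta=1/N$.

Each update in steps 1 and 2 is nondecreasing in $|z_i|$, so it is a remap.

## 4 Overall comparison

The table gives the best worst-case error of the stored iterate as $m\to\infty$. It assumes fixed $d\ge3$, $G=2$, $\mu=L=1$, data-independent learning rates in $[0,1]$, and no limit on training time.

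| Rounding and step size | Convex | Smooth strongly convex |
|---|---|---|
| SR, scheduled | $\Theta(2^{-m})$ | $\Theta(2^{-m})$ |
| SR, learned by any rule | $\Theta(2^{-m})$ | $\Omega(2^{-md/(d-1)})$ |
| DR, scheduled | $\Theta(2^{-m})$ | $\Theta(4^{-m})$ |

The upper bounds for SR follow from the proof of H. Li et al. (2017), which bounds the average loss of the iterates, by stopping at a uniformly random time. In the last column, scheduled DR needs asymptotically half as many bits as scheduled SR for a given error.

These results describe the limits of the update rule. The constants are large, and we claim no gain at 8 bits. The schedule for Theorem 2(a) has length doubly exponential in $m$. We also bound every gradient, whereas S. Li et al. bound only a second moment. Their theorems concern a fixed step size and do not conflict with ours.

## 5 Related work

### 5.1 Low-precision training

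Gupta et al. (2015) demonstrate the value of SR for deep networks, and H. Li et al. (2017) prove its $O(\Delta)$ floor. Yang et al. (2019) prove a matching lower bound on a scalar quadratic, for a fixed grid and a constant learning rate. Theorem 3 extends this obstruction to varying learning rates, learned step sizes and clipping.

Several methods obtain smaller floors by keeping more state. SWALP keeps a high-precision average (Yang et al. 2019), and HALP keeps a high-precision center for its grid (De Sa et al. 2018). ECO stores rounding errors in a momentum buffer (Nikdan et al. 2026). Xu et al. (2026) update the integer codes by a new randomized rule and obtain an $O(\Delta^2)$ stationarity floor with exact gradients. Theorem 2 allows noisy gradients and uses only nearest rounding in (1).

### 5.2 Inference with finite memory

A clock is known to strengthen finite-memory inference (Cover 1969). With unrestricted transitions on $S$ states, Wu, Wang and Deng (2026) estimate a bounded scalar Gaussian mean with a squared-error floor of order $S^{-2}$. Our transitions are restricted to (1).

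Our test uses known amplifiers: the tribes function (Ben-Or and Linial 1985) and the formula of Valiant (1984). Brody and Verbin (2010) study such amplification in small width, and Doron et al. (2021) relate read-once formulas to monotone branching programs. The probe is a multiplicative form of dithering (Schuchman 1964). The potential in Theorem 1 is the Bregman divergence used in linearized Bregman iteration (Yin et al. 2008). Algorithm 2 follows the active-set pattern (Lawson and Hanson 1974).

## 6 Conclusion

We have determined the order of the error floor of DR under scheduled step sizes, for bounded gradients in fixed dimension $d\ge2$. It equals the limit of the storage format on both convex and smooth strongly convex losses. On the latter class, with $d\ge3$ and learning rates as in Theorem 3, SR stays polynomially above this limit however its step size is learned. Whether a short, practical schedule can realize part of this gap remains open.

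## A Proofs

We first state three lemmas about DR.

**Lemma 1 (remap).** Let $k\ge1$ and $6k\le q$.

(i) If $\|z\|_\infty\le6k$, then $O(1+k|\log\rho|)$ idle steps multiply $\Delta$ by any $\rho>0$ without changing $z$.

(ii) Let $A\subseteq\{1,\dots,6k\}$ with $|A|\le k$, and let $\phi:A\to\{0,\dots,6k\}$ be nondecreasing. One sequence of $O(k\log2k)$ idle steps sends $\pm j$ to $\pm\phi(j)$ for all $j\in A$, fixes $0$, and ends at the original step size.

**Lemma 2 (probe).** Let $18n\le q$, $\|z\|_\infty\le n$ and $\Delta=1/n$. A probe keeps every sign, including zero. For $z_i\ne0$, put $a_i=-\operatorname{sgn}(z_i)g_i/G$. The new magnitude is $R_D(\alpha|z_i|)+s_i$, where $s_i\in\{-1,0,1\}$ and

$$\Pr(s_i=\pm1\mid z,g)=(a_i)_\pm/4 .$$

Let $\phi(j,s)\in\{0,\dots,n\}$ be nondecreasing in the lexicographic order. Then $O(n\log2n)$ further idle steps produce $\operatorname{sgn}(z_i)\phi(|z_i|,s_i)$ and restore $\Delta$.

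**Lemma 3 (test).** In the setting of Algorithm 2, let $|\ell|\le G$, $\beta\le G$ and $0<\delta<1/4$. From any state, a finite schedule performs a test at level $\ell$ that is correct with probability at least $1-d\delta$. This holds with $W=4$. If $W$ exceeds an absolute constant times $\log(2G/\beta)+\log\log(1/\delta)$, the number of probes can be polynomial in $G/\beta$ and $\log(1/\delta)$.

### Proof of Lemma 1

A step with $|\alpha-1|<1/(12k)$ changes no integer of magnitude at most $6k$. Repeating such steps proves (i).

No step below produces a tie, so it suffices to consider nonnegative integers. Let $j>2k$ and $0\le z\le6k$. The ratio $z/(2j-1)$ lies in $[0,\frac12)$ if $z<j$, and in $(\frac12,\frac32)$ otherwise. Thus $\alpha=1\pm1/(2j-1)$ implements

$$U_j(z)=z+\mathbf 1\{z\ge j\},\qquad D_j(z)=z-\mathbf 1\{z\ge j\}.$$

Take a set of $r\le k$ integers in $[1,6k]$. To *pack* it, repeatedly find a vacant position $j>2k$ below its maximum and apply $D_{j+1}$. On this set, the move is undone by $U_j$. Each move lowers the maximum, so packing takes at most $4k$ steps. Elements at most $2k$ do not move, the others stay above $2k$, and the packed set lies in $[1,3k]$.

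We may therefore double the packed set with $\alpha=2$, which is undone by $\alpha=1/2$. After $O(\log2k)$ rounds of packing and doubling, every element exceeds $2k$. One more packing gives $C_r=\{2k+1,\dots,2k+r\}$. All moves preserve order and are reversible. Hence any such $r$-element set can be carried to any other in $O(k\log2k)$ steps.

To implement $\phi$, carry $A$ to $C_{|A|}$. Use the maps $D_j$ to merge neighbors that have equal images under $\phi$. This gives $C_r$ with $r=|\phi(A)|$. If $0\notin\phi(A)$, carry $C_r$ to $\phi(A)$. Otherwise, carry it to $\{1\}\cup\{3,6,\dots,3(r-1)\}$ and apply $\alpha=1/3$, which gives $\{0,\dots,r-1\}$. Then carry the positive elements to $\phi(A)\setminus\{0\}$.

The sum of $|\log\alpha|$ over these steps is $O(\log2k)$, so (i) restores $\Delta$ within the stated count. ∎

### Proof of Lemma 2

Since $\alpha\ge3$ and $|\kappa g_i|\le1/4$, signs are kept and $|s_i|\le1$. For an integer $j\ge1$, the variable $\alpha j$ is uniform on an interval of integer length, so its fractional part is uniform. Adding $a_i/4$ therefore crosses a rounding boundary with probability $|a_i|/4$, in the direction of $a_i$.

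We have $R_D(\alpha(j+1))-R_D(\alpha j)\ge3$. So the $3n$ numbers $R_D(\alpha j)+s$ increase strictly with $(j,s)$ in lexicographic order, and they lie in $[1,4n+1]$. The schedule knows $\alpha$, so Lemma 1 applies with $k=3n$. ∎

### Proof of Lemma 3

*Bits.* Use Lemma 2 with $N$ in place of $n$. At each probe, the schedule draws $\vartheta$ uniformly from $\{0,1\}$, and coordinate $i$ reads the bit $\mathbf 1\{s_i\ge\vartheta\}$. Given the past, this bit has mean $\frac12+P_i(w)/(8G)$.

Put $p_*=\frac12+\ell/(8G)$ and $\varepsilon=\beta/(16G)$. By (2), the conditional mean is always at least $p_*+\varepsilon$ when yes is required. It is always at most $p_*-\varepsilon$ when no is required. By sequential coupling, the bits dominate, or are dominated by, independent bits with these respective means. For a monotone formula it therefore suffices to analyze independent bits.

*Evaluation.* We claim that a read-once AND/OR formula of depth $e$ can be evaluated on $e+2$ offsets, by maps that are lexicographically nondecreasing in (offset, bit). For one variable, reset the offset to 1 and then move to $1+\text{bit}$.

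For an AND gate, reserve the lowest offset as an absorbing state. Evaluate the subformulas in turn on the offsets above it. After each one, send false to the reserved offset and true to the start of the next, or to the final answer yes. For an OR gate, reserve the highest offset for true instead. These maps are nondecreasing, which proves the claim by induction. They act within each cell, so Lemmas 1 and 2 implement them.

*Width four.* Take an OR of $\lceil p_*^{-k}\rceil$ ANDs, each of $k$ bits. At mean $p_*-\varepsilon$, it accepts with probability at most $2(1-\varepsilon)^k$. At mean $p_*+\varepsilon$, it rejects with probability at most $\exp(-(1+\varepsilon)^k)$. Both are below $\delta$ for large $k$.

*Polynomial length.* Let $p_0=(\sqrt5-1)/2$. With probability $1/2$, replace each bit by a bit drawn by the schedule with mean $2p_0-p_*\in[0,1]$. This moves the threshold to $p_0$ and the gap to $\varepsilon/2$.

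An OR of two two-input ANDs maps the mean $y$ to $\Lambda(y)=1-(1-y^2)^2$, and

$$\Lambda(y)-y=y(1-y)(y-p_0)(y+1+p_0).$$

On $[\frac18,\frac78]$, each application multiplies $y-p_0$ by at least $1.1$. Outside this interval, use $\Lambda(y)\le2y^2$ and $1-\Lambda(y)\le4(1-y)^2$. Thus $e=O(\log(1/\varepsilon)+\log\log(1/\delta))$ applications give error at most $\delta$. The resulting formula has depth $2e$ and $4^e$ variables. ∎

### Proof of Theorem 1

Let $w^*$ minimize $F$ on $K$. Fix one coordinate, drop its index, and put $v=nw^*$ and $a=-g/G$. Define

$$\psi(z)=z+n\operatorname{sgn}z,\qquad V(z)=\tfrac12(z-v)^2+n(|v|-v\operatorname{sgn}z).$$

Then $V\ge0$ and $V(0)\le\frac32n^2$. Capping cannot increase $V$, so let $z'$ be the result of one round before capping. With $S=\operatorname{sgn}z'-\operatorname{sgn}z$,

$$V(z')-V(z)=(z-v)\big(\psi(z')-\psi(z)\big)-nzS+\tfrac12(z'-z)^2.\tag{3}$$

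All three cases evaluate the gradient at $z/n$, so we may condition on the current iterate and $g$. By symmetry, assume $z\ge0$.

In case 3, we have $|z'-z-a/(4\bar\tau)|\le1$, and $z'$ has the sign of $R_D(2z+a/(2\bar\tau))$. First compute this sign with $\tau$ in place of $\bar\tau$. For $z=0$, it equals $\operatorname{sgn}a$ when $\tau<|a|$ and is zero otherwise, almost surely. For $z\ge1$, it drops by one when $\tau<a_-/(4z-1)$, and once more when $\tau<a_-/(4z+1)$. Since $\Pr(\bar\tau\ne\tau)=1/n$, up to an error of $2/n$ we have

$$\mathbf E[S\mid\text{case 3}]=\begin{cases}a&z=0,\\-c_za_-&z\ge1.\end{cases}\tag{4}$$

For $z\ge1$, cases 1 and 2 contribute $npa_+$ and $-np(1-c_z)a_-$ to the mean change of $\psi$. At $z=1$ this uses $\psi(1)-\psi(0)=n+1$. For $z=0$ they contribute nothing. Adding case 3 gives, for every $z\ge0$,

$$\big|\mathbf E[\psi(z')-\psi(z)]-\lambda a\big|\le3p,\qquad\lambda=p\Big(n+\mathbf E\frac1{4\bar\tau}\Big)\ge\frac19 .$$

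Since $|z-v|\le2n$, this error contributes at most $6np\le3/4$ to (3).

By (4) and $zc_z\le1$, case 3 contributes at most $3np$ to $\mathbf E[-nzS]$. Case 2 contributes at most $n^2pb_1\le np$. Together these are at most $1/2$.

Finally, $\mathbf E\bar\tau^{-2}\le2n$ gives $\mathbf E(z'-z)^2\le np+p(n/4+2)\le1/2$. Therefore

$$\mathbf E[V(z')-V(z)]\le\lambda a(z-v)+2 .$$

Let $w^{(t)}$ be the iterate after $t$ rounds. Sum over coordinates and rounds, and use $\langle\nabla F(w),w-w^*\rangle\ge F(w)-F^*\ge0$ on $K$. This gives

$$\frac n{9G}\sum_{t=0}^{T-1}\mathbf E[F(w^{(t)})-F^*]\le d\Big(\frac32n^2+2T\Big).$$

Stopping after a uniformly random number of rounds in $\{0,\dots,T-1\}$ proves the bound. Lemmas 1 and 2 give the number of idle steps. ∎

### Proof of Theorem 2

We may assume that $m$ is large enough that $n\ge2$ and $2\gamma\le G$. The empty schedule covers the remaining $m$ after increasing $C$. Note that $2Lh\le\beta\le\gamma$, and that $F$ varies by at most $2dG$ on $K$.

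For a sign vector $\sigma$, let $K_\sigma=\prod_i\sigma_i[0,1]$. Let $x^\sigma$ minimize $F$ on $K_\sigma$, and put $F_\sigma=F(x^\sigma)$. We first analyze a cycle that starts with signs $\sigma$ and whose tests are correct.

*Descend.* Each coordinate that moves has directional derivative below $-\beta$ along its move. By smoothness, a sweep lowers $F(x)$ by at least $\beta h-Lh^2/2\ge Lh^2$ per moved coordinate. Hence one of the $J$ pairs of sweeps moves nothing.

At that point, every coordinate with $\sigma_i\ne0$ has $P_i(x)<3\beta$ unless $j_i=n$, and $P_i(x)>-3\beta$ unless $j_i=0$. So for $y\in K_\sigma$,

$$F(y)\ge F(x)-3\beta\sqrt d\,\|y-x\|+\frac\mu2\|y-x\|^2\ge F(x)-\frac{9d\beta^2}{2\mu}=F(x)-\gamma h .$$

Later sweeps do not increase $F(x)$. By strong convexity, step 1 ends with

$$F(x)-F_\sigma\le\gamma h,\qquad\|\nabla F(x)-\nabla F(x^\sigma)\|\le L\sqrt{2\gamma h/\mu}\le\gamma.\tag{5}$$

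*Release.* A released coordinate has $P_i(x)<-2\gamma+\beta\le-\gamma$. Then $P_i(x^\sigma)<0$ by (5), and optimality forces $x^\sigma_i=0$.

Conversely, suppose that $\sigma_i\ne0$ and $P_i(x^\sigma)\le-4\gamma$. Then $x_i^\sigma=0$ and $P_i(x)\le-3\gamma$, so the answer is no. Every term of $\langle\nabla F(x^\sigma),x-x^\sigma\rangle$ is nonnegative by optimality on a box. Hence $\gamma h\ge F(x)-F_\sigma\ge4\gamma j_ih$. Thus $j_i=0$, and the coordinate is released.

*Wake and reset.* The wake step keeps all nonzero signs, because $\alpha-\kappa G=1$. Each reset step sends a magnitude $j\ge1$ to some $j'\ge1$ with $j'-1\le\frac23(j-1)$. So the cycle ends in a valid state $z=\sigma'$, where $\sigma'$ is the new sign vector.

A coordinate with $x^\sigma_i\ne0$ is not released, so it keeps its sign. Therefore

$$x^\sigma\in K_{\sigma'}\quad\text{and}\quad F_{\sigma'}\le F_\sigma.\tag{6}$$

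*Progress.* Call $\sigma$ *bad* if $F_\sigma-F^*>8d\gamma^2/\mu$. Coordinates with $x_i^\sigma\ne0$ satisfy $\partial_iF(x^\sigma)(y_i-x_i^\sigma)\ge0$ for all $y\in K$. If all other coordinates had $|\partial_iF(x^\sigma)|<4\gamma$, strong convexity would give $F_\sigma-F^*\le d(4\gamma)^2/(2\mu)$. So a bad $\sigma$ has a coordinate with $x^\sigma_i=0$ and $|\partial_iF(x^\sigma)|\ge4\gamma$.

This coordinate is zero before the wake step. Indeed, if $\sigma_i\ne0$, optimality gives $P_i(x^\sigma)\le-4\gamma$, so it was released.

Suppose $\partial_iF(x^\sigma)\le-4\gamma$; the other sign is symmetric. By (2) and (5), the wake gradient has $\mathbf E[-g_i]\ge2\gamma$. Since $|g_i|\le G$, we get $\Pr(-g_i\ge\gamma)\ge\gamma/G$. On this event $\sigma'_i=1$, so $x^\sigma+he_i\in K_{\sigma'}$, where $e_i$ is the $i$-th unit vector. Then

$$F_{\sigma'}\le F_\sigma-4\gamma h+Lh^2/2\le F_\sigma-\gamma h.\tag{7}$$

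*The full schedule.* Run $M=\lceil2dG^2/(\gamma^2h^3)\rceil$ cycles and then step 1 once more. Finally remap $|z_i|\mapsto j_i$ and set $\Delta=h$, so that $w=x$. There are at most $(M+1)(2J+1)$ tests. With $\delta=h^2/(d(M+1)(2J+1))$, all are correct with probability at least $1-h^2$.

Let $E_k$ be the event that all tests in cycles $1,\dots,k$ are correct and cycle $k$ starts with bad signs. This event is determined before the $k$-th wake step, and $E_{k+1}\subseteq E_k$ by (6). The total decrease of $F_\sigma$ over the cycles preceding the first incorrect test is at most $2dG$. By (6) and (7),

$$M\Pr(E_M)\frac{\gamma^2h}G\le\sum_{k=1}^M\Pr(E_k)\frac{\gamma^2h}G\le2dG .$$

Thus $\Pr(E_M)\le h^2$. Together with (5), this bounds the error by

$$\gamma h+\frac{8d\gamma^2}\mu+4dGh^2=O(h^2)=O(W^24^{-m}).$$

For (a), take $W=4$. For (b), note that $1/h\le2^m$, and that $G/\beta$, $1/\delta$, $M$ and $J$ are polynomial in $1/h$. So a width $W=O(m)$ allows the polynomial-length test of Lemma 3. Each probe or remap costs $O(m2^m)$ idle steps, which gives the stated length. ∎

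### Proof of Corollary 1

The random schedule has bounded length and is a function of a uniform seed $\omega\in[0,1]^k$, for some finite $k$. Fix an equidistributed sequence $\omega_1,\omega_2,\dots$ in this cube. In episode $e$, reset $z$ to zero with $\alpha=2^{-m-1}$, set the initial step size, and run the schedule with seed $\omega_e$. Then hold the output for $e$ idle steps with $\alpha=1$.

Fix the sample losses of one run. Gradients are evaluated at only finitely many possible points. So the output is determined by comparing the coordinates of $\omega$ with finitely many thresholds, and its loss is a step function of $\omega$. The average of this loss over $\omega_1,\dots,\omega_e$ therefore converges to its integral.

By dominated convergence, the same holds after taking expectations over the samples. It also holds with weights proportional to the episode number, by summation by parts. The iterates are bounded, and the steps outside the holding periods have density zero. Hence $\frac1T\sum_t\mathbf EF(w^t)-F^*$ converges to the error of the random schedule. Jensen's inequality completes the proof. ∎

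### Proof of Theorem 3

Condition on the horizon $T$ and the learning rates, and assume $q\ge8$. Let $w^*=(\frac12,\dots,\frac12)$ and $\epsilon=\mathbf E\|w^T-w^*\|^2$, which is twice the error. Put $r=21\sqrt{d\epsilon}+1/q$. If $r>1/4$, then $\epsilon>1/(168^2d)$ and we are done. So assume $r\le1/4$.

*The last iterates stay near $w^*$.* Let $u^t=(1-\eta_t)w^t+\eta_t\xi^t$ be the vector before rounding, and put $\pi_t=\prod_{k=t}^{T-1}(1-\eta_k)$. All coordinates stay nonnegative, so clipping can only lower them. Since SR is unbiased, clipping and rounding together cannot raise the mean of a coordinate. They also cannot lower the mean of a convex nonincreasing function of it.

The first fact gives $\mathbf Ew_i^t\le\frac12$ and $\epsilon\ge\pi_0^2/4$. Apply the second to $A_t=\sum_i\mathbf E(\frac12-w_i^t)_+^2$. Jensen's inequality over $\xi^t$ gives $A_{t+1}\ge(1-\eta_t)^2A_t$. Over $w^t$, it gives $A_{t+1}\ge\eta_t^2/24$. Hence

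$$\epsilon\ge\pi_t^2A_t,\qquad\epsilon\ge\pi_{t+1}^2\eta_t^2/24 .$$

Since $\epsilon<1/16$, there is a last index $t_0$ with $\pi_{t_0}<1/2$. Then $\sum_{t\ge t_0}\eta_t\ge1-\pi_{t_0}>1/2$. For $t_0\le t<T$ we obtain, in turn,

$$\pi_{t+1}\ge\tfrac12,\qquad\eta_t\le10\sqrt\epsilon\le\tfrac12,\qquad\pi_t\ge\tfrac14,\qquad A_t\le16\epsilon .$$

Because $\mathbf Ew_i^t\le\frac12$, we have $\mathbf E\|w^t-w^*\|_1\le2\sqrt{dA_t}\le8\sqrt{d\epsilon}$. So the event $\mathcal G_t=\{\|w^t-w^*\|_\infty\le16\sqrt{d\epsilon}\}$ has probability at least $1/2$. On $\mathcal G_t$, we have $\|u^t-w^*\|_\infty\le r$ for every $\xi^t$.

*Each step raises a potential.* Let $H(y)=(\frac12+2r-y)_+^2$ and $B_t=\sum_i\mathbf EH(w_i^t)$. Jensen's inequality gives

$$\mathbf E[H(u_i^t)\mid w^t]\ge(1-\eta_t)^2H(w_i^t).$$

On $\mathcal G_t$ the right side can be increased by $\eta_t^2/12$, since $H$ is quadratic on the range of $u_i^t$.

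Write $u=u^t$, $\eta=\eta_t$ and $\Delta=\Delta_{t+1}$. Let $\rho_i$ be the distance from $u_i$ to $\Delta\{0,\dots,q\}$. On $\mathcal G_t$, clipping and rounding raise the mean of $H$ in coordinate $i$ by at least $\rho_i/(16q)$:

- If $u_i>q\Delta$, the increase is at least $|H'(u_i)|\rho_i\ge2r\rho_i$.
- Otherwise $\Delta\ge1/(4q)$. The farther neighbor $y$ is chosen with probability $\rho_i/\Delta$, and $|y-u_i|\ge\Delta/2$. Since $H$ is convex and $H''=2$ within distance $r$ of $u_i$, the value $H(y)$ exceeds the tangent at $u_i$ by at least $|y-u_i|\min(|y-u_i|,r)\ge\Delta/(16q)$.

*No step size fits every coordinate.* Suppose $0<\eta\le1/(4q)$, and condition on a past in $\mathcal G_t$. The $u_i$ are independent and uniform on intervals of length $\eta$ inside $[\frac14,\frac34]$. Set $\theta=1/20$ in case (a) and $\theta=q^{-1/(d-1)}/20$ in case (b). We claim that

$$\Pr\big(\max_i\rho_i\le\theta\eta\big)\le\tfrac12 .$$

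In case (a), $\Delta$ is already fixed. The event is empty unless $\Delta\ge1/(8q)\ge\eta/2$, and then $\Pr(\rho_1\le\theta\eta)\le4\theta$.

In case (b), the event gives integers $k_i\le q$ with $|u_i-k_i\Delta|\le\theta\eta$. Then $k_1\ge1$ and $k_i/k_1\le4$. So each $u_i$ is within $5\theta\eta$ of the lattice $(u_1/k_1)\mathbb Z$, whose spacing is at least $\eta$. For fixed $u_1$ and $k_1$, this has probability at most $(10\theta)^{d-1}$. A union bound over $k_1$ gives $q(10\theta)^{d-1}\le1/2$, which proves the claim.

Thus the conditional gain on $\mathcal G_t$ is at least $\theta\eta/(32q)$. For $\eta>1/(4q)$, the term $\eta^2/12$ already gives this gain. For all $t_0\le t<T$, therefore,

$$B_{t+1}\ge(1-\eta_t)^2B_t+\frac{\theta\eta_t}{64q}.$$

Unrolling this recursion yields

$$\frac\theta{512q}\le B_T\le2\epsilon+8dr^2\le7058\,d^2\epsilon+\frac{16d}{q^2}.$$

In both cases $\theta q\to\infty$ as $m\to\infty$. Once $\theta q\ge2^{14}d$, the last term is at most half of the left side. Hence $\epsilon=\Omega(\theta/(d^2q))$, which proves (a) and (b). ∎

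### Proof of Proposition 1

Let $w^*=(1,2^{-m-1},0,\dots,0)$ and $w=\Delta z$. If $w_1\ge1/2$, then $\Delta>2^{-m}$, so $w_2\notin(0,2^{-m})$. Whether or not $w_1\ge1/2$, it follows that $\|w-w^*\|\ge2^{-m-1}$. The noiseless losses $(\|w-w^*\|^2+4^{-m})^{1/2}$ and $\frac12\|w-w^*\|^2$ give the two bounds. ∎
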